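\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\relu}{\mathtt{ReLU}}
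\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\spn}{span}

\title{Universal Approximation by Deep Vector- and Hypercomplex-Valued Neural Networks: A Complete Characterization and the Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The activation functions that make deep neural networks universal approximators are known for real- and complex-valued models. This paper solves the problem over every finite-dimensional real algebra. For each number of hidden layers, we give a necessary and sufficient condition on a continuous activation function, split or not. It follows that some depth is universal exactly when the activation function is not a polynomial and its Jacobian matrices, alternated with the multiplications of the algebra, span all matrices through products of one fixed length. Over an algebra of dimension $n$, networks with $n^2$ hidden layers are then universal, and this number is optimal for every $n$. Over a division algebra, only polynomials and functions of holomorphic type fail. For all other activation functions, two hidden layers suffice over the quaternions, while three suffice and may be necessary over the octonions. Finally, deep hypercomplex-valued networks with a non-polynomial split activation function are universal if and only if no non-empty proper subset of the basis spans a left ideal.
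\end{abstract}

\section{Introduction}

The approximation theory of multilayer perceptrons (MLPs) began with sufficient conditions on the activation function, found by Cybenko, Funahashi, Hornik, and others around 1990 \cite{cybenko,funahashi,hornik}. In 1993, Leshno et al.\ replaced these conditions by a characterization: a continuous activation function makes real-valued MLP networks universal if and only if it is not a polynomial \cite{leshno}. The number of hidden layers plays no role in their answer.

In a vector-valued neural network (V-net), signals and weights belong to a finite-dimensional algebra. Examples in current use include quaternion and dual quaternion networks \cite{grassucci,parcollet}. Sufficient conditions for universality were first obtained one family at a time: for complex numbers and quaternions by Arena et al.\ \cite{arena97,arena98}, for Clifford algebras by Buchholz and Sommer \cite{buchholz}, and for tessarines by Carniello et al.\ \cite{carniello}. Valle, Vital, and Vieira gave a common framework for such results \cite{vvv}; see also \cite{kycia}. Their theorem concerns a single hidden layer, a split activation function, and an algebra that is non-degenerate with respect to the chosen basis. Their experiments show that approximation can fail on degenerate algebras. This leaves open which algebras and activation functions yield universal networks, and whether more layers can repair a failure.

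Voigtlaender answered these questions for the complex numbers and found that depth matters \cite{voigtlaender}. With one hidden layer, the continuous activation functions that fail are the polyharmonic ones. With two or more, they are the polynomial, holomorphic, and antiholomorphic ones. Geuchen et al.\ later treated narrow complex-valued networks of unbounded depth \cite{geuchen}. Depth also affects the universality of equivariant networks with pointwise activations, as shown by Pacini et al.\ \cite{pacini2,pacini1}. To our knowledge, however, the universal activation functions for deep networks have not been characterized over any algebra other than $\R$ and $\CC$, not even over the quaternions.

This paper gives the characterization for every algebra and every depth (Theorem~\ref{thm:main}). It is expressed through the exponential polynomials that satisfy the same homogeneous differential equations as the activation function. From it we derive a test in linear algebra for the existence of a universal depth, and we show that $n^2$ hidden layers always suffice in dimension $n$ (Theorem~\ref{thm:depth}). We also identify the exceptional activation functions over all division algebras (Theorem~\ref{thm:division}) and the condition that replaces non-degeneracy for split activation functions (Theorem~\ref{thm:split}). As Table~\ref{tab:depth} shows, the sufficiency of two hidden layers in the complex case is far from a general rule.

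\begin{table}[ht]
\centering
\begin{tabular}{lc}
\textbf{Algebra} & \textbf{Hidden layers} \\ \toprule
Real numbers \cite{leshno} & $1$ \\
Complex numbers \cite{voigtlaender} & $2$ \\ \midrule
Quaternions & $2$ \\
Octonions, and worst case over division algebras & $3$ \\
Split-quaternions & $4$ \\
Real $r\times r$ matrices & $r^2$ \\
Worst case over algebras of dimension $n$ & $n^2$ \\ \bottomrule
\end{tabular}
\caption{The least depth that is universal for every continuous activation function admitting a universal depth. All values are exact.}
\label{tab:depth}
\end{table}

Section~\ref{sec:background} introduces the linear spaces attached to an algebra and an activation function. Section~\ref{sec:main} states and proves the approximation theorems. The examples in Section~\ref{sec:examples} establish the lower bounds in Table~\ref{tab:depth}, and Section~\ref{sec:conclusion} contains final comments. Appendix~\ref{sec:literature} compares the results with the closest earlier theorems.

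\section{Algebras, Activation Functions, and Their Modes}\label{sec:background}

An \emph{algebra} $\V$ is a real vector space of finite dimension $n\geq 1$ with a bilinear product, which need not be associative or commutative. Following \cite{vvv}, we call $\V$ \emph{hypercomplex} if it has a two-sided identity. It is a \emph{division algebra} if it has no zero divisors. Given a basis $\be_0,\ldots,\be_{n-1}$, we write $\pi_0,\ldots,\pi_{n-1}$ for the coordinate projections and $\bB_k$ for the matrix whose $(i,j)$ entry is $\pi_k(\be_i\be_j)$. The algebra is \emph{non-degenerate} with respect to this basis if every $\bB_k$ is invertible.

We work in the complexification $E=\V\otimes_{\R}\CC$, whose imaginary unit $\im$ is unrelated to any element of $\V$. A bar denotes complex conjugation. Real multilinear maps are extended to $E$ by complex multilinearity. Elements of the dual space $E^*$ are treated as row vectors, so $v\xi$ is the operator $y\mapsto \xi(y)v$ for $v\in E$ and $\xi\in E^*$. A product of subspaces, or of subspaces and vectors, means the complex span of the corresponding products. We denote by
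\begin{equation}
\cW\subseteq\End(E)
\end{equation}
the complex span of the left multiplications $y\mapsto wy$ with $w\in\V$.

\subsection{Derivative Spaces}

Throughout the paper, $\psi:\V\to\V$ is a continuous activation function. It is a \emph{polynomial} if its components are polynomials in the real coordinates.

\begin{definition}[Derivative and Jacobian Spaces]
For $m\geq0$, let $\cT_m$ be the complex span of the symmetric $m$-linear maps $D^m(\psi*\phi)(0):E^m\to E$, where $\phi\in C_c^\infty(\V,\R)$. We put
\begin{equation}
\cD=\cT_1\quad\text{and}\quad \cJ_L=\cW(\cD\cW)^L,\quad L\geq0.
\end{equation}
\end{definition}

Thus $\cT_m$ is the smallest complex subspace in which the distribution $D^m\psi$ takes its values. If $\psi$ is of class $C^m$, it is spanned by the derivatives $D^m\psi(b)$, $b\in\V$. If $D^m\psi=\sum_i f_iT_i$ with linearly independent scalar distributions $f_i$, it is spanned by the $T_i$. The function $\psi$ is a polynomial if and only if some $\cT_m$ is zero.

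All these spaces are closed under conjugation. Translating $\phi$ shows that $D^m(\psi*\phi)(b)\in\cT_m$ for all $b\in\V$. Differentiating $\phi$ shows that
\begin{equation}\label{eq:contraction}
T(y,\cdot,\ldots,\cdot)\in\cT_m,\quad\forall\, T\in\cT_{m+1},\ y\in E.
\end{equation}

\subsection{Representation of the Derivative Spaces by Modes}

\begin{definition}[Mode]
A \emph{mode} of $\psi$ is a map $F(y)=q(y)e^{\xi(y)}$, with $\xi\in E^*$ and $q:E\to E$ polynomial, such that $D^mF(0)\in\cT_m$ for all $m\geq0$. Its degree is the degree of $q$. A mode $ve^{\xi}$ with $v\in E\setminus\{0\}$ and $\xi\neq0$ is called \emph{pure}.
\end{definition}

Three simple facts will be used repeatedly. First, if $F=qe^\xi$ is a mode, then so is $(\partial_yq)e^\xi=\partial_yF-\xi(y)F$ for every $y\in E$, by \eqref{eq:contraction}. Second, every linear map in $\cD$ is a mode with $\xi=0$. Third, if $ve^\xi$ is a pure mode, then $v\xi\in\cD$ and $\bar ve^{\bar\xi}$ is also a pure mode.

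The next lemma shows that modes of bounded degree determine all the spaces $\cT_m$. It is an algebraic counterpart of the Ehrenpreis--Palamodov fundamental principle \cite{palamodov}, and its last assertion is the classical criterion for systems of finite type \cite{spencer}. The key step \eqref{eq:EH} is the Nullstellensatz with nilpotents of Eisenbud and Hochster \cite{eh}, for which we include a short proof.

\begin{lemma}[Representation by Modes]\label{lem:modes}
There is an integer $d\geq1$ such that, for every $m$, the space $\cT_m$ is spanned by the derivatives $D^mF(0)$ of the modes $F$ of degree at most $d$. If $\psi$ is not a polynomial, then it has a pure mode.
\end{lemma}

\begin{proof}
Let $R$ be the ring of scalar differential operators on $E$ with constant coefficients. We identify it with the ring of polynomials on $E^*$ through $Qe^\xi=Q(\xi)e^\xi$, and we write $\mathfrak m_\xi$ for the maximal ideal of the point $\xi$. We claim that, for every finitely generated $R$-module $\mathsf M$, there is $d\geq 1$ such that
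\begin{equation}\label{eq:EH}
\bigcap_{\xi\in E^*}\mathfrak m_\xi^{d+1}\mathsf M=0.
\end{equation}
By primary decomposition, $\mathsf M$ embeds in a finite direct sum of finitely generated modules with one associated prime each. We may therefore assume that $\mathsf M$ has a single associated prime $\mathfrak p$. Then $\mathfrak p$ is the set of zero divisors on $\mathsf M$, and a power of $\mathfrak p$ annihilates $\mathsf M$. Noether normalization gives a polynomial subring $R_0\subseteq R$, with $R_0\cap\mathfrak p=0$, over which $R/\mathfrak p$ is finite. Hence $\mathsf M$ is a torsion-free $R_0$-module with a finite number $s$ of generators. It embeds in a free $R_0$-module, so $\bigcap_{\mathfrak n}\mathfrak n\mathsf M=0$, where $\mathfrak n$ runs over the maximal ideals of $R_0$. Each $\mathsf M/\mathfrak n\mathsf M$ is an $R$-module of complex dimension at most $s$. It is the direct sum of its generalized eigenspaces, each annihilated by some $\mathfrak m_\xi^s$. Thus $\bigcap_\xi\mathfrak m_\xi^s\mathsf M\subseteq\mathfrak n\mathsf M$ for all $\mathfrak n$, which proves \eqref{eq:EH}.

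A row $P=(P_0,\ldots,P_{n-1})\in R^n$ acts on $E$-valued functions by $PF=\sum_kP_k(\pi_kF)$. The homogeneous rows of order $m$ form the dual of the space of symmetric $m$-linear maps, under the pairing $\langle P,D^mF(0)\rangle=(PF)(0)$. The annihilator $\mathsf A_m$ of $\cT_m$ consists of those rows for which $P\psi=0$ as a distribution. Consequently $\mathsf A=\bigoplus_m\mathsf A_m$ is a submodule of $R^n$. Choose $d$ as in \eqref{eq:EH} for $\mathsf M=R^n/\mathsf A$.

Let $P\notin\mathsf A_m$ be a homogeneous row of order $m$. By \eqref{eq:EH}, there are $\xi$ and a linear functional $\lambda$ on $R^n$ that vanishes on $\mathsf A+\mathfrak m_\xi^{d+1}R^n$ but not at $P$. The value $\lambda(Q)$ is a fixed linear combination of the derivatives at $\xi$, of order at most $d$, of the entries of $Q$. Since $Q_k(y^\alpha e^{\xi(y)})|_{y=0}=(\partial^\alpha Q_k)(\xi)$, we can write $\lambda(Q)=(QF)(0)$ with $F=qe^\xi$ and $\deg q\leq d$. The condition $\lambda(\mathsf A)=0$ says that $F$ is a mode, and $\langle P,D^mF(0)\rangle\neq0$. The first assertion follows by duality.

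If $\psi$ is not a polynomial, then $\cT_{d+1}\neq0$. Some non-zero mode $qe^\xi$ of degree at most $d$ must therefore have $\xi\neq0$. Differentiating $q$ down to a non-zero constant gives a pure mode.
\end{proof}

\begin{remark}
Because $\mathsf A$ is a submodule and modes are analytic, the modes are precisely the maps $qe^\xi$ that solve every equation $PF=0$, with $P$ a homogeneous row, that is solved by $\psi$.
\end{remark}

\section{Universal Approximation Theorems for Deep V-Nets}\label{sec:main}

We consider fully connected networks with arbitrary widths and without skip connections. Depth always means the number of hidden layers.

\begin{definition}[Deep V-MLP Network]
Let $\cH_0^N$ be the set of maps $\bx\mapsto b+\sum_{j=1}^Nw_jx_j$ on $\V^N$, with $b,w_j\in\V$. For $L\geq1$, the V-MLP networks of depth $L$ form the real vector space
\begin{equation}
\cH_L^N=\bigg\{\bx\mapsto b+\sum_{i=1}^Mw_i\,\psi\big(g_i(\bx)\big):M\in\mathbb N,\ b,w_i\in\V,\ g_i\in\cH_{L-1}^N\bigg\}.
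\end{equation}
We say that $\psi$ is \emph{universal at depth $L$} if $\cH_L^N$ is uniformly dense in $C(K,\V)$ for all $N\geq1$ and all compact sets $K\subset\V^N$. The least such $L\geq 1$ is denoted by $\delta(\V,\psi)$, with $\delta(\V,\psi)=\infty$ if there is none.
\end{definition}

\subsection{The Characterization at Every Depth}

The criterion keeps track of pairs $(u,Z)$, where $u\in E$ and $Z$ is a subspace of $E^*$. Informally, $u$ is an output direction, and $Z$ consists of linear forms of the inputs on which the output in that direction can depend freely.

\begin{definition}[Reachable Pairs]\label{def:pairs}
Let $\cG_0$ be the set of \emph{trivial pairs} $(u,\{0\})$, $u\in E$. For $L\geq1$, let $\cG_L$ consist of the trivial pairs and all pairs
\begin{equation}\label{eq:rule}
\Big(w\,\partial_{u_1}\cdots\partial_{u_k}q(0),\ \ \xi\cJ_{L-1}+Z_1+\cdots+Z_k\Big),
\end{equation}
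where $w\in\cW$, $qe^\xi$ is a mode, $k\geq0$, and $(u_1,Z_1),\ldots,(u_k,Z_k)\in\cG_{L-1}$. We put
\begin{equation}
U_L=\spn\{u:(u,E^*)\in\cG_L\}.
\end{equation}
\end{definition}

If a subspace $Z_i$ is redundant in the sum in \eqref{eq:rule}, then the index $i$ can be dropped after replacing $q$ by $\partial_{u_i}q$. In particular, only $k\leq n$ is ever needed.

\begin{theorem}\label{thm:main}
Let $\V$ be an algebra of dimension $n$, let $\psi:\V\to\V$ be continuous, and let $L\geq1$. Then $\psi$ is universal at depth $L$ if and only if $U_L=E$. If $U_L\neq E$, then $\cH_L^n$ is not dense in $C(K,\V)$ for any compact set $K\subset\V^n$ with non-empty interior.
\end{theorem}

We prepare the proof by replacing networks with polynomial maps $E^N\to E$. Let $\cP_0^N$ be the complex span of the constant maps and the maps $\bx\mapsto wx_j$ with $w\in\cW$. Let $\cP_L^N$ be the complex span of the constant maps and the maps
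\begin{equation}\label{eq:polynet}
w\,T(g_1,\ldots,g_m),\qquad w\in\cW,\quad m\geq1,\quad T\in\cT_m,\quad g_i\in\cP_{L-1}^N.
\end{equation}
We write $\hP_L^N$ for the space of formal power series whose homogeneous components lie in $\cP_L^N$.

For $y\in E$, let $\partial_{j,y}$ be the derivative in the variable $x_j$ along $y$. For a subspace $Z\subseteq E^*$, let $\CC[Z]$ be the ring of scalar polynomials in the linear forms $\zeta(x_j)$, with $\zeta\in Z$ and $1\leq j\leq N$. Equivalently, $\CC[Z]$ consists of the polynomials annihilated by all $\partial_{j,y}$ with $Zy=0$.

The following lemma adapts the method of smoothing and differentiating in the weights from \cite{leshno,voigtlaender}; compare also \cite{pinkus}.

\begin{lemma}[Polynomial Networks]\label{lem:poly}
The following statements hold for all $L\geq0$.
\begin{enumerate}
\item[(a)] The space $\cP_L^N$ is spanned by homogeneous maps and is closed under partial derivatives. Any substitution $x_j=\sum_{k=1}^{N'}c_{jk}x_k'$, with $c_{jk}\in\CC$, sends it into $\cP_L^{N'}$.
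\item[(b)] The map $\bx\mapsto\Lambda x_j$ belongs to $\cP_L^N$ for all $\Lambda\in\cJ_L$. Conversely, if $g\in\cP_L^N$, then the Jacobian of $g$ with respect to each $x_j$ lies in $\cJ_L$ at every point. In particular, $\xi\circ g\in\CC[\xi\cJ_L]$ for all $\xi\in E^*$.
\item[(c)] On $\V^N$, the real and imaginary parts of any $g\in\cP_L^N$ are locally uniform limits of networks in $\cH_L^N$.
\item[(d)] Suppose that a linear differential operator with constant coefficients annihilates $\cP_L^N$. Then it annihilates, in the sense of distributions, every uniform limit of networks in $\cH_L^N$ on an open set.
\end{enumerate}
\end{lemma}

\begin{proof}
Statements (a) and (b) follow by induction from multilinearity and the product rule. For the converse in (b), note that fixing all arguments but one of $T\in\cT_m$ gives an element of $\cD$ by \eqref{eq:contraction}, and that $\cJ_L=\cW\cD\cJ_{L-1}$.

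Statement (c) is clear for $L=0$. In the induction step, multilinearity lets us assume that $w$ in \eqref{eq:polynet} is multiplication by an element of $\V$, that $T=D^m(\psi*\phi)(0)$, and that the $g_i$ lie in the closure of $\cH_{L-1}^N$. Put $g=\sum_it_ig_i$ with real $t_i$. Because $\psi$ is uniformly continuous on compact sets, $w\psi(g-b)$ lies in the closure of $\cH_L^N$ for all $b\in\V$. Riemann sums show the same for $w(\psi*\phi)(g)$. The derivative $\partial_{t_1}\cdots\partial_{t_m}$ of this map at $t=0$ equals \eqref{eq:polynet}, and it is a locally uniform limit of difference quotients.

For (d), let $f\in\cH_L^N$, and let $f_\phi$ be the network with the same parameters and activation function $\psi_\phi=\psi*\phi$. For every $\boldsymbol a\in\V^N$, the Taylor series of $\bx\mapsto f_\phi(\boldsymbol a+\bx)$ lies in $\hP_L^N$. This follows by induction from the formal identity
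\[
w\psi_\phi(g)=w\psi_\phi(g(0))+\sum_{m\geq1}\frac1{m!}\,w\,D^m\psi_\phi(g(0))\big(g-g(0),\ldots,g-g(0)\big).
\]
The operator therefore annihilates $f_\phi$ at every point $\boldsymbol a$. As $\phi$ runs through an approximate identity, $f_\phi\to f$ locally uniformly. Distributional equations persist under uniform limits, which proves (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first two steps prove sufficiency, and the last two prove necessity.

\emph{Step 1: realizing the pairs.} We show that, for every $(u,Z)\in\cG_L$, there are $N$, a polynomial map $p:E^N\to E$, and forms $\zeta_1,\ldots,\zeta_N\in E^*$ such that
\begin{equation}\label{eq:realize}
h(\bx)=p(\bx)\exp\Big(\sum_{j=1}^N\zeta_j(x_j)\Big)\in\hP_L^N,\qquad p(0)=u,\qquad\spn\{\zeta_1,\ldots,\zeta_N\}=Z.
\end{equation}
Constant maps realize the trivial pairs. Consider a pair \eqref{eq:rule}, and suppose by induction that $h_i$ realizes $(u_i,Z_i)$ at depth $L-1$, with polynomial factor $p_i$ and forms $\zeta_{ij}$.

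Suppose first that $\xi(u_i)\neq0$ for some $i$, so that $\xi\circ p_i\neq0$. If $\xi\cJ_{L-1}y=0$, then Lemma~\ref{lem:poly}(b) gives $\partial_{j,y}(\xi\circ h_i)=0$, that is,
\[
\partial_{j,y}(\xi\circ p_i)=-\zeta_{ij}(y)\,(\xi\circ p_i).
\]
Comparing degrees yields $\zeta_{ij}(y)=0$. Hence $Z_i\subseteq\xi\cJ_{L-1}$, and the index $i$ can be dropped as explained after Definition~\ref{def:pairs}. We may thus assume that $\xi(u_i)=0$ for all $i$.

Let $\Lambda_1,\ldots,\Lambda_s$ span $\cJ_{L-1}$, and put $g=\sum_{j=1}^s\Lambda_jx_j$. Renaming the variables, we let $g,h_1,\ldots,h_k$ depend on pairwise disjoint groups of variables, $N$ in total. All these maps lie in $\hP_{L-1}^N$ by Lemma~\ref{lem:poly}(a,b). With $F=qe^\xi$, define
\begin{equation}
h=w\,D^kF(g)(h_1,\ldots,h_k)=\sum_{m\geq0}\frac1{m!}\,w\,D^{m+k}F(0)(g,\ldots,g,h_1,\ldots,h_k).
\end{equation}
Since $F$ is a mode and $g$ is linear, the series shows that $h\in\hP_L^N$. The first expression shows that $h$ is a polynomial times an exponential, whose forms are the $\xi\Lambda_j$ and the $\zeta_{ij}$. These span $\xi\cJ_{L-1}+\sum_iZ_i$. Finally, because $\xi(u_i)=0$ for all $i$,
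\[
h(0)=w\,\partial_{u_1}\cdots\partial_{u_k}F(0)=w\,\partial_{u_1}\cdots\partial_{u_k}q(0).
\]

\emph{Step 2: obtaining all polynomials.} Let $U$ be the space of vectors $u\in E$ such that $uf\in\cP_L^{N'}$ for all $N'$ and all scalar polynomials $f$ on $E^{N'}$. Write $\zeta(\bx)=\sum_j\zeta_j(x_j)$, and suppose that $pe^\zeta\in\hP_L^N$ and that the $\zeta_j$ span $E^*$. We prove by induction on $\deg p$ that all coefficients of $p$ lie in $U$.

By Lemma~\ref{lem:poly}(a), $(\partial_{j,y}p)e^\zeta\in\hP_L^N$ for all $j$ and $y$. By induction, the coefficients of the non-constant terms of $p$, if any, lie in $U$. Subtracting these terms gives $p(0)e^\zeta\in\hP_L^N$. Because the $\zeta_j$ span $E^*$, a substitution as in Lemma~\ref{lem:poly}(a) turns $\zeta$ into any prescribed linear form $\eta$ on $E^{N'}$. Thus $p(0)\eta^m\in\cP_L^{N'}$ for all $\eta$ and $m$. Powers of linear forms span all polynomials, so $p(0)\in U$.

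Together with Step 1, this gives $U_L\subseteq U$. If $U_L=E$, then $\cP_L^N$ contains all polynomial maps, for every $N$. Universality follows from Lemma~\ref{lem:poly}(c) and the Weierstrass approximation theorem.

\emph{Step 3: a normal form.} Let $d$ be given by Lemma~\ref{lem:modes}. We claim that every element of $\cP_L^N$ is a finite sum of terms
\begin{equation}\label{eq:normal}
u\,p\,f,\qquad (u,Z)\in\cG_L,\quad\deg p\leq d^L,\quad f\in\CC[Z],
\end{equation}
where $p$ and $f$ are scalar polynomials. For $L=0$, and for constant maps, the trivial pairs suffice. By Lemma~\ref{lem:modes} and polarization, it remains to consider
\begin{equation}\label{eq:leibniz}
w\,D^mF(0)(g,\ldots,g)=\sum_{k=0}^{\min(m,d)}\binom mk\,w\,D^kq(0)(g,\ldots,g)\,(\xi\circ g)^{m-k},
\end{equation}
where $g\in\cP_{L-1}^N$ and $F=qe^\xi$ is a mode of degree at most $d$. By induction, $g=\sum_iu_ip_if_i$ is in normal form at depth $L-1$, with pairs $(u_i,Z_i)$. Insert this sum in the arguments of $D^kq(0)$, but leave $\xi\circ g$ unexpanded. Then \eqref{eq:leibniz} becomes a linear combination of terms
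\[
\big(w\,\partial_{u_{i_1}}\cdots\partial_{u_{i_k}}q(0)\big)\,\big(p_{i_1}\cdots p_{i_k}\big)\,\big(f_{i_1}\cdots f_{i_k}(\xi\circ g)^{m-k}\big).
\]
The middle factor has degree at most $kd^{L-1}\leq d^L$. The last factor lies in $\CC[\xi\cJ_{L-1}+Z_{i_1}+\cdots+Z_{i_k}]$ by Lemma~\ref{lem:poly}(b). This proves the claim.

\emph{Step 4: a differential equation satisfied by all networks.} Suppose that $U_L\neq E$, and choose a non-zero $\ell\in E^*$ that vanishes on $U_L$. Take $N=n$ and consider Cayley's operator
\begin{equation}
\Omega=\det\big(\partial_{j,\be_k}\big)_{1\leq j\leq n,\ 0\leq k\leq n-1}.
\end{equation}
Consider a term \eqref{eq:normal}. If $Z=E^*$, then $\ell(u)=0$. Otherwise there is $y\neq0$ with $Zy=0$. A change of basis of $E$ multiplies $\Omega$ by a non-zero constant, so we may use a basis containing $y$. Expanding the determinant shows that $\Omega$ lies in the ideal generated by $\partial_{1,y},\ldots,\partial_{n,y}$. These derivatives annihilate $f$, and any product of $d^L+1$ of them annihilates $p$. Therefore $\Omega^{d^L+1}(pf)=0$, and we conclude that
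\begin{equation}\label{eq:obstruction}
\Omega^{d^L+1}(\ell\circ g)=0,\quad\forall\, g\in\cP_L^n.
\end{equation}
By Lemma~\ref{lem:poly}(d), every uniform limit on $K$ of networks in $\cH_L^n$ satisfies the same equation in the interior of $K$. On the other hand, the non-zero homogeneous operator $\Omega^{d^L+1}$ maps some monomial to a non-zero constant. The product of this monomial and a basis vector $\be_k$ with $\ell(\be_k)\neq0$ cannot be approximated on $K$.
\end{proof}

\begin{remark}
The proof does not require the output layer to use the same space of weights as the hidden layers. For networks with scalar output weights, as considered in \cite{vvv}, Theorem~\ref{thm:main} holds with $w\in\CC$ in the last application of \eqref{eq:rule}.
\end{remark}

In many cases the pure modes already decide the question. For a set $X$ of pure modes, let
\begin{equation}\label{eq:UX}
U_L(X)=\sum\big\{\cJ_bv:\ ve^\xi\in X,\ \ a,b\geq0,\ \ a+b=L-1,\ \ \xi\cJ_a=E^*\big\}.
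\end{equation}
We call a set $X$ of maps $ve^\xi$, with $v\neq0$ and $\xi\neq0$, \emph{complete} if the tensors $v\xi^{\otimes m}$ span $\cT_m$ for every $m\geq2$. By \eqref{eq:contraction}, its elements are then pure modes.

\begin{corollary}\label{cor:pure}
We have $\cW\cD U_L\subseteq U_{L+1}$, and $U_L(X)\subseteq U_L$ for every set $X$ of pure modes. If $X$ is complete, then $\psi$ is universal at depth $L$ if and only if $U_L(X)=E$.
\end{corollary}

\begin{proof}
The first inclusion is \eqref{eq:rule} with $k=1$, $q\in\cD$, and $\xi=0$. If $ve^\xi$ is a pure mode with $\xi\cJ_a=E^*$, then \eqref{eq:rule} with $k=0$ gives $\cW v\subseteq U_{a+1}$. Applying the first inclusion $b$ times gives $\cJ_bv\subseteq U_{a+b+1}$.

Let $X$ be complete. Every element of $\cP_L^N$ is then the sum of an affine map and of terms $uf$, with $u\in\cJ_bv$, $f\in\CC[\xi\cJ_a]$, $ve^\xi\in X$, and $a+b=L-1$. Indeed, a map \eqref{eq:polynet} with $m\geq2$ is a sum of such terms with $b=0$ by Lemma~\ref{lem:poly}(b), and the case $m=1$ follows by induction. If $\ell\neq0$ vanishes on $U_L(X)$, then $\Omega^2(\ell\circ g)=0$ for all $g\in\cP_L^n$, and we conclude as in Step 4.
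\end{proof}

\subsection{The Optimal Depth}

Whether some depth is universal depends, for a non-polynomial activation function, only on its first derivatives.

\begin{theorem}\label{thm:depth}
For an algebra $\V$ of dimension $n$ and a continuous $\psi:\V\to\V$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $L,N\geq1$ and some compact $K\subset\V^N$ with non-empty interior, $\cH_L^N$ is dense in $C(K,\V)$.
\item[(ii)] The function $\psi$ is not a polynomial, and $\cJ_k=\End(E)$ for some $k\geq1$.
\item[(iii)] The function $\psi$ is universal at depth $n^2$.
\end{enumerate}
In this case, $\psi$ is universal at every depth $L\geq\delta(\V,\psi)$, and the least $k$ in {\rm(ii)} satisfies
\begin{equation}\label{eq:bounds}
k\leq\delta(\V,\psi)\leq\min\{k+n,\ n^2\}.
\end{equation}
If $\V$ is associative, then $n$ may be replaced in \eqref{eq:bounds} by the greatest length $r$ of a chain $0=I_0\subsetneq\cdots\subsetneq I_r=E$ of left ideals of the complex algebra $E$.
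\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Assume (i). If $\psi$ were a polynomial, $\cH_L^N$ would be finite-dimensional. If $\cJ_L\neq\End(E)$, take a non-zero linear functional on $\End(E)$ that vanishes on $\cJ_L$, and apply it to the Jacobian with respect to $x_1$. This defines a differential operator that annihilates $\cP_L^N$ by Lemma~\ref{lem:poly}(b), but does not annihilate every real-linear map. Lemma~\ref{lem:poly}(d) then contradicts (i). This proves (ii) and the lower bound in \eqref{eq:bounds}.

Assume (ii). From $\cJ_k=\End(E)$ with $k\geq1$ we obtain
\begin{equation}\label{eq:onto}
\cW\cD E=E\quad\text{and}\quad E^*\cD\cW=E^*.
\end{equation}
By Theorem~\ref{thm:main} and Corollary~\ref{cor:pure}, universality at depth $L$ therefore implies universality at depth $L+1$. It remains to prove the upper bound in \eqref{eq:bounds}.

Take a pure mode $ve^\xi$ from Lemma~\ref{lem:modes}, and put
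\[
Z_a=\xi\cJ_a\quad\text{and}\quad C_b=\cJ_0v+\cdots+\cJ_bv.
\]
In the associative case $\cW\cW\subseteq\cW$, so the $C_b$ are left ideals and the $Z_a$ are annihilators of left ideals. In the general case put $r=n$. Either way, a strictly increasing chain of such spaces has at most $r$ non-zero terms.

We have $C_{b+1}=C_0+\cW\cD C_b$ and $C_k=E$. Hence $C_0\neq0$, and the spaces $C_b$ increase strictly until they reach $E$. Thus $C_{r-1}=E$, and there is $s\in\{1,\ldots,r\}$ with $\xi\cJ_{s-1}v\neq0$. Since $v\xi\in\cD$,
\begin{equation}
Z_a=\xi\cJ_{s-1}(v\xi)\cJ_a\subseteq Z_{a+s},\quad\forall\, a\geq0.
\end{equation}
We also have $Z_{a+1}=Z_a\cD\cW$ and $Z_k=E^*$. By \eqref{eq:onto}, the sequence $Z_a$ remains equal to $E^*$ once it gets there. In the chain $0\neq Z_0\subseteq Z_s\subseteq Z_{2s}\subseteq\cdots$, each term is the preceding one multiplied by $(\cD\cW)^s$. The chain therefore increases strictly until it reaches $E^*$, so $Z_{(r-1)s}=E^*$.

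It follows that $Z_a=E^*$ for all $a\geq a_0=\min\{k,r^2-r\}$. For $L=a_0+r$, the sum \eqref{eq:UX} with $X=\{ve^\xi\}$ includes the terms $b=0,\ldots,r-1$. Hence $U_L\supseteq C_{r-1}=E$, and $\psi$ is universal at depth $a_0+r$.
\end{proof}

The use of a short cycle to produce an increasing chain comes from the theory of primitive matrices and its extension to spaces of operators \cite{michalek,sanz,wielandt}. Here the cycle is supplied by the rank-one operator $v\xi$, which exists because $\psi$ is not a polynomial.

\subsection{Division Algebras}

Over a division algebra, the criterion takes a function-theoretic form. We write $\mathbb Q$ for the quaternions and $\mathbb O$ for the octonions.

\begin{definition}[Holomorphic Type]
We say that $\psi$ is of \emph{holomorphic type} if
\begin{equation}\label{eq:holtype}
\psi=c+\iota\circ\Phi\circ\rho,
\end{equation}
where $c\in\V$, the map $\Phi:\CC^s\to\CC^t$ is holomorphic or antiholomorphic, and $\rho:\V\to\CC^s$ and $\iota:\CC^t\to\V$ are non-zero real-linear maps such that $z\mapsto\rho(w\,\iota(z))$ is complex-linear for every $w\in\V$.
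\end{definition}

\begin{theorem}\label{thm:division}
Let $\V$ be a division algebra and let $\psi:\V\to\V$ be continuous.
\begin{enumerate}
\item[(a)] For $L\geq3$, the function $\psi$ is universal at depth $L$ if and only if it is neither a polynomial nor of holomorphic type. Functions of these two kinds are not universal at any depth.
\item[(b)] Let $\V$ be $\CC$ or $\mathbb Q$, and let $L\geq2$. Then $\psi$ fails to be universal at depth $L$ if and only if it is a polynomial, or it is holomorphic or antiholomorphic with respect to a complex structure $y\mapsto y\mu$ on $\V$, where $\mu^2=-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Polynomials are excluded by Theorem~\ref{thm:depth}. Let $\psi$ be of holomorphic type. By induction on $L$, the maps $\rho\circ g\circ\iota$ with $g\in\cH_L^1$ are all holomorphic or all antiholomorphic. The same holds for their locally uniform limits. But there is a real-linear $\Lambda:\V\to\V$ for which $\rho\circ\Lambda\circ\iota$ has real rank one, and this $\Lambda$ cannot be approximated. The holomorphic and antiholomorphic functions in (b) are of holomorphic type: take complex coordinates for $\rho$, put $\iota=\rho^{-1}$, and use associativity.

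For the converse statements, let $\psi$ be non-polynomial, let $ve^\xi$ be a pure mode, and put $Z_a=\xi\cJ_a$. In a division algebra, $\cW y=E$ and $\eta\cW=E^*$ for all non-zero \emph{real} $y\in E$ and $\eta\in E^*$. Indeed, the maps $w\mapsto wy$ and $w\mapsto\eta(w\,\cdot)$ are injective on $\V$. Taking real or imaginary parts of $v$ and $\xi$, we get
\begin{equation}\label{eq:half}
\cW v+\cW\bar v=E\quad\text{and}\quad Z_0+\bar Z_0=E^*.
\end{equation}
Corollary~\ref{cor:pure}, applied to the mode and its conjugate, now gives
\begin{equation}\label{eq:full}
Z_a=E^*\quad\Longrightarrow\quad\psi\text{ is universal at depth }a+1.
\end{equation}
By \eqref{eq:half}, the space $Z_0$ cannot annihilate both $v$ and $\bar v$. Since $v\xi$ and $\bar v\bar\xi$ lie in $\cD$, we have $\kappa\xi\in Z_0\cD$, where $\kappa$ is either the identity or conjugation. Consequently
\begin{equation}\label{eq:kappa}
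\kappa Z_0\subseteq Z_1.
\end{equation}

(a) Suppose that $\psi$ is not universal at depth $3$, so that $Z_2\neq E^*$. Put $Y=Z_0\cD$. Then $Y\neq0$, $Z_1=Y\cW$, and, by \eqref{eq:half} and \eqref{eq:kappa},
\[
Y+\bar Y=E^*\cD,\qquad Z_1+\bar Z_1=E^*,\qquad\kappa Y\subseteq Z_1\cD.
\]
Since $Z_1\cD\cW\neq E^*$, the space $Z_1\cD$ contains no non-zero real form. It therefore meets its conjugate trivially, and
\[
2\dim Z_1\cD\leq\dim E^*\cD\leq2\dim Y.
\]
We conclude that
\begin{equation}\label{eq:stable}
Z_1\cD=\kappa Y,\qquad Y\cap\bar Y=0,\qquad Z_1=\kappa Z_2\neq E^*.
\end{equation}

Let $H\subseteq E$ be the annihilator of $\bar Z_1$. Then $H\neq0$ and $H\cap\bar H=0$. Choose bases $\eta_1,\ldots,\eta_s$ of $Y$ and $h_1,\ldots,h_t$ of $H$, and define
\[
\rho(y)=\big(\eta_1(y),\ldots,\eta_s(y)\big)\quad\text{and}\quad\iota(z)=\sum_{j=1}^t\big(z_jh_j+\bar z_j\bar h_j\big).
\]
The map $\rho:\V\to\CC^s$ is onto because $Y\cap\bar Y=0$, and $\iota$ is injective because $H\cap\bar H=0$. The map $z\mapsto\rho(w\,\iota(z))$ is complex-linear because $Y\cW$ annihilates $\bar H$.

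The identity $E^*\cD=Y+\bar Y$ shows that $\psi$ is constant along $\ker\rho$. Moreover, $(Z_1\cap\bar Z_1)\cD\subseteq Y\cap\bar Y=0$. Hence $\psi-\psi(0)$ takes its values in the set of real points of $H\oplus\bar H$, which is the range of $\iota$. Thus \eqref{eq:holtype} holds with $c=\psi(0)$ and a continuous map $\Phi$.

No non-zero vector of $H$ is annihilated by $Z_1$, so there are forms $\zeta_1,\ldots,\zeta_t\in Z_1$ dual to $h_1,\ldots,h_t$. Then $\Phi_j\circ\rho=\zeta_j\circ(\psi-c)$, and the distributional differential of this function takes values in $Z_1\cD=\kappa Y$. These are the Cauchy--Riemann equations for $\Phi$ if $\kappa$ is the identity, and for $\bar\Phi$ otherwise. By Weyl's lemma, $\psi$ is of holomorphic type.

(b) Suppose that $\psi$ is not universal at depth $2$, so that $Z_1\neq E^*$. Here $E$ is isomorphic to $\CC\oplus\CC$ or to $M_2(\CC)$, and all its non-zero proper left ideals have dimension $n/2$. Since $Z_0$ and $Z_1$ are annihilators of left ideals, \eqref{eq:half} and \eqref{eq:kappa} give $Z_1=\kappa Z_0$ and $E^*=Z_0\oplus\bar Z_0$.

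Define $J\in\End(E)$ by $\zeta J=\im\zeta$ on $Z_0$ and $\zeta J=-\im\zeta$ on $\bar Z_0$. This is a real operator with $J^2=-I$. It commutes with $\cW$ because $Z_0\cW\subseteq Z_0$. Hence $Jy=y\mu$, with $\mu=J1$ and $\mu^2=-1$. Finally, $Z_0\cD\subseteq Z_1=\kappa Z_0$. So the elements of $\cD$ all commute or all anticommute with $J$, and $\psi$ is holomorphic or antiholomorphic by Weyl's lemma.

In both parts, larger depths are covered by Theorem~\ref{thm:depth}.
\end{proof}

In particular, every continuous activation function that is not real-analytic, or that is bounded and non-constant, is universal at depth three over every division algebra.

\subsection{Split Activation Functions}

Fix a basis of $\V$. We write $j\to k$ if the $j$th column of $\bB_k$ is non-zero, that is, if $\pi_k\cW\be_j\neq0$. Let $S_k^1$ be the row space of $\bB_k$, and define
\begin{equation}
S_k^{L+1}=\sum_{j\,:\,j\to k}S_j^L.
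\end{equation}

\begin{theorem}\label{thm:split}
Let $\psi(y)=\sum_k\psi_{\R}(\pi_k(y))\be_k$, where $\psi_{\R}:\R\to\R$ is continuous and not a polynomial.
\begin{enumerate}
\item[(a)] The function $\psi$ is universal at depth $L$ if and only if $\V$ is spanned by the products $\be_i\be_k$ with $i$ arbitrary and $\dim S_k^L=n$.
\item[(b)] If $\V$ is hypercomplex, then $\delta(\V,\psi)<\infty$ if and only if no non-empty proper subset of the basis spans a left ideal. In this case, $\delta(\V,\psi)\leq\max\{1,n-1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $m$, the distributions $\psi_{\R}^{(m)}\circ\pi_k$ are linearly independent, as one sees by differentiating a linear relation along each $\be_k$. Thus $\cT_m$ is spanned by the tensors $\be_k\pi_k^{\otimes m}$ for all $m\geq1$. The set $X$ of the maps $\be_ke^{\pi_k}$ is complete, and $\cD$ consists of the diagonal matrices. It follows that
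\begin{equation}\label{eq:splitrec}
\pi_k\cJ_{a+1}=\sum_{j\,:\,j\to k}\pi_j\cJ_a\quad\text{and}\quad\cJ_{b+1}\be_j=\sum_{k\,:\,j\to k}\cJ_b\be_k.
\end{equation}
In particular, $\pi_k\cJ_{L-1}$ is the complexification of $S_k^L$. By \eqref{eq:splitrec}, a term of \eqref{eq:UX} with indices $(a,b+1)$ is a sum of terms with indices $(a+1,b)$. So only $b=0$ is needed, and (a) follows from Corollary~\ref{cor:pure}.

A subset of the basis spans a left ideal exactly when no arc $j\to k$ leaves it. Such an ideal is invariant under $\cW$ and $\cD$. If it is non-zero and proper, Theorem~\ref{thm:depth} excludes universality.

If there is no such ideal, the directed graph is strongly connected. Since $I\in\cW$, we have $j\to j$ and $\pi_j\in S_j^1$ for all $j$. The case $n=1$ is clear, so let $n\geq2$ and fix $k$. The set $A$ of vertices from which $k$ is reached in at most $n-2$ steps has at least $n-1$ elements, and $S_k^{n-1}=\sum_{j\in A}S_j^1$ contains $\pi_j$ for all $j\in A$. If a vertex $j_0$ is missing from $A$, there is an arc from $j_0$ into $A$. Then $S_k^{n-1}$ also contains a form that does not vanish at $\be_{j_0}$. Hence $\dim S_k^{n-1}=n$ for all $k$, and (a) applies.
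\end{proof}

\section{Examples}\label{sec:examples}

This section shows that the depth bounds are attained and then applies the results to degenerate algebras.

\subsection{Algebras That Require Many Layers}

\begin{example}[Exactly $n^2$ hidden layers]\label{ex:sharp}
Let $n\geq2$, and let $\V$ be the space of vectors $(y_0,\ldots,y_n)\in\R^{n+1}$ with zero sum. Indices are read modulo $n+1$. Any $n$ of the forms $\lambda_j(y)=y_j$ constitute a basis of $E^*$. Equip $\V$ with the associative product $xy=\lambda_0(x)y$, so that $\cW=\CC I$. Let $A$ be the shift $(Ay)_j=y_{j+1}$, let $v=(0,\ldots,0,1,-1)$, and put
\begin{equation}\label{eq:sharp}
\psi(y)=Ay+\relu(y_0)\,v.
\end{equation}
Then $\cD=\spn\{A,v\lambda_0\}$, $\cJ_a=\cD^a$, and $X=\{ve^{\lambda_0}\}$ is complete.

We have $\lambda_j\cD=\CC\lambda_{j+1}$ for $j\neq n-1$, and $\lambda_{n-1}\cD=\spn\{\lambda_n,\lambda_0\}$. Consider the cycle $0\to1\to\cdots\to n\to0$ with the shortcut $n-1\to0$. The space $\lambda_0\cJ_a$ is spanned by the $\lambda_j$ for which $j$ ends a walk of length $a$ from $0$. A walk that takes the shortcut $t$ times ends at $a+t$, and the possible values of $t$ are $0,\ldots,\lfloor a/n\rfloor$. Therefore $\lambda_0\cJ_a=E^*$ if and only if $a\geq n^2-n$, and
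\[
U_L(X)=\sum_{0\leq b\leq L-1-(n^2-n)}\cD^bv.
\]
If $L<n^2$, only $b\leq n-2$ occurs. For these $b$ we have $\lambda_0\cD^b=\CC\lambda_b$ and $\lambda_b(v)=0$, so $\lambda_0$ annihilates $U_L(X)$. If $L=n^2$, the sum contains the basis $v,Av,\ldots,A^{n-1}v$. By Corollary~\ref{cor:pure}, $\delta(\V,\psi)=n^2$.
\end{example}

\begin{example}[Matrix and Clifford algebras]
Let $\V=M_r(\R)$ with $r\geq2$. Identify the space of rows with the $r$-dimensional space of Example~\ref{ex:sharp}, and let $\psi$ act on each row by \eqref{eq:sharp}. Write $E_0$ and $\cD_0$ for the spaces in that example. Then $E=\CC^r\otimes E_0$, $\cW=M_r(\CC)\otimes I$, and $\cJ_a=M_r(\CC)\otimes\cD_0^a$. The $r$ copies of $ve^{\lambda_0}$, one for each row, form a complete set. Its space $U_L(X)$ is $\CC^r$ tensored with the space computed above, so $\delta(\V,\psi)=r^2$.

The longest chains of left ideals of $M_r(\CC)$ have length $r$. By Theorem~\ref{thm:depth}, no larger finite value of $\delta$ occurs over $M_r(\R)$. This covers the split-quaternions $M_2(\R)$ and the Clifford algebras $C\ell_{p,p}\cong M_{2^p}(\R)$. More generally, the Clifford algebra of a non-degenerate quadratic form has complexification $M_s(\CC)$ or $M_s(\CC)\oplus M_s(\CC)$. If its dimension is $n$, every finite value of $\delta$ is thus at most $2n$.
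\end{example}

\begin{example}[Commutative hypercomplex algebras]
Let $\V=\R^n$, $n\geq2$, with the componentwise product. Let $\Gamma$ be the directed cycle on $0,\ldots,n-1$ with an extra arc from $n-2$ to $0$. Define $\pi_k(\psi(y))$ as the sum of $\relu(y_j)$ over the arcs of $\Gamma$ from $j$ to $k$. For $L\geq1$, the space $\cJ_L$ is spanned by the operators $\be_k\pi_j$ for which $\Gamma$ has a walk of length $L$ from $j$ to $k$. The graph $\Gamma$ is Wielandt's extremal example, in which such walks first exist for all $j,k$ when $L=(n-1)^2+1$ \cite{wielandt}. Theorem~\ref{thm:depth} gives
\[
(n-1)^2+1\leq\delta(\V,\psi)\leq n^2.
\]
Quadratic depth can thus be necessary even over a commutative, associative algebra with identity.
\end{example}

\subsection{Quaternions and Octonions}

In this subsection, $y_0,y_1,\ldots$ are the coordinates of $y$ in the canonical basis $1,\be_1,\ldots$

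\begin{example}[Quaternions may need two layers]
Let $\psi(y)=e^{y_0}\cos y_1$ on $\mathbb Q$. This function is harmonic, and the maps $x\mapsto wx+b$ are similarities or constants. All networks in $\cH_1^1$ are therefore harmonic, and depth one is not universal. The Jacobian of $\psi$ has real rank one, so $\psi$ is neither holomorphic nor antiholomorphic for any complex structure. Theorem~\ref{thm:division}(b) gives $\delta(\mathbb Q,\psi)=2$.
\end{example}

\begin{example}[Octonions may need three layers]
Put $\mu=\be_1$ and consider
\begin{equation}
\psi(y)=y+e^{y_0}(\cos y_1+\mu\sin y_1).
\end{equation}
Over both $\mathbb Q$ and $\mathbb O$, this function is holomorphic for the complex structure $Jy=y\mu$. Hence $\delta(\mathbb Q,\psi)=\infty$. We show that $\delta(\mathbb O,\psi)=3$.

With $\xi=\pi_0+\im\pi_1$ and $v=(1-\im\mu)/2$, we have $\psi(y)=y+ve^{\xi(y)}+\bar ve^{\bar\xi(y)}$. The set $X=\{ve^\xi,\bar ve^{\bar\xi}\}$ is complete, and the elements of $\cD=\spn\{I,v\xi,\bar v\bar\xi\}$ commute with $J$. Let $Z_a=\xi\cJ_a$, and let $Y=\{\eta\in E^*:\eta J=\im\eta\}$, which has dimension four. The octonion identities $(y\mu)\mu=-y$, $\pi_1(y)=-\pi_0(y\mu)$, and $\pi_0((ab)c)=\pi_0(a(bc))$ give
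\[
\pi_0(w(y\mu))=-\pi_1(wy)\quad\text{and}\quad\pi_1(w(y\mu))=\pi_0(wy).
\]
Thus $Z_0\subseteq Y$, and equality holds by \eqref{eq:half}. It follows that $Z_0\cD=Y$ and $Z_1=Y\cW$. For $\eta\in Y$ and $w\in\mathbb O$,
\[
2\eta(w\bar v)=\eta(w)+\im\,\eta(Jw)=0.
\]
So neither $Z_0$ nor $Z_1$ equals $E^*$, and the same holds for their conjugates. By Corollary~\ref{cor:pure}, depths one and two are not universal.

If depth three were not universal, \eqref{eq:stable} would give $\dim Z_1\cD=4$. Since $Y\subseteq Z_1\subseteq Z_1\cD$, we would have $Y\cW=Y$. Then $J$ would commute with all left multiplications, that is, $(wy)\mu=w(y\mu)$ for all $w,y\in\mathbb O$, which is false. This holomorphic activation function owes its universality to the failure of associativity.
\end{example}

\subsection{Degenerate Algebras}

\begin{example}[Split activation functions]
Let $\psi$ be as in Theorem~\ref{thm:split}. In the dual numbers, the dual-complex numbers, and the dual quaternions, the canonical basis elements that contain the dual unit span a proper ideal. The same happens in a Clifford algebra with a null generator. In these bases, no depth is universal.

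In contrast, consider the degenerate algebra $\mathbb B$ of \cite{vvv}, given by
\[
\bB_0=\begin{bmatrix}1&0\\1&1\end{bmatrix}\quad\text{and}\quad\bB_1=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
At depth one, only $S_0^1$ has dimension two, and $\be_0\be_0=\be_1\be_0=\be_0+\be_1$. At depth two, both $S_0^2$ and $S_1^2$ have dimension two, and $\be_0\be_1=\be_1$. Hence $\delta(\mathbb B,\psi)=2$.
\end{example}

\begin{example}[One activation function for all hypercomplex algebras]\label{ex:radial}
Let $\V$ be any hypercomplex algebra with a Euclidean norm, and let $\psi(y)=y/(1+|y|)$. This function is of class $C^1$. Its Jacobian is $I$ at the origin and $I/2-yy^T/4$ at a unit vector $y$. Hence $\cD$ contains all symmetric matrices, and $\xi\cJ_1\supseteq\xi\cD=E^*$ for every $\xi\neq0$. Since $\psi$ is not a polynomial and commutes with the orthogonal group, the vectors $v$ of its pure modes span a non-zero invariant subspace of $E$, which must be $E$. By Corollary~\ref{cor:pure} and Theorem~\ref{thm:main}, two hidden layers are universal. This includes the dual numbers and the dual quaternions.
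\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

Theorem~\ref{thm:main} determines the universality of V-MLP networks for every finite-dimensional real algebra, every continuous activation function, and every depth. When universality fails, all networks of the given depth satisfy the differential equation \eqref{eq:obstruction}. By Theorem~\ref{thm:depth}, only two obstructions persist at all depths: the activation function is a polynomial, or the Jacobians of the networks lie in a proper linear space. Every other obstruction disappears by depth $n^2$, and Example~\ref{ex:sharp} shows that it may not disappear sooner.

For the design of models, the results separate the roles of the algebra and the activation function. No hypercomplex algebra prevents universality by itself, as Example~\ref{ex:radial} shows. A split activation function, however, can be incompatible with the chosen basis at every depth, and Theorem~\ref{thm:split} detects this from the multiplication table. The results are qualitative: they give no bounds on the widths or the weights, and they do not cover discontinuous activation functions.

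\appendix

\section{Related Approximation Theorems from the Literature}\label{sec:literature}

The theorems recalled here are not used in the proofs above.

\subsection{Real-valued MLP Networks}

Leshno et al.\ \cite{leshno} proved that a continuous $\psi:\R\to\R$ is universal at depth one if and only if it is not a polynomial. This is the case $\V=\R$ of Theorem~\ref{thm:depth}. Their theorem also allows certain discontinuous activation functions.

\subsection{Complex-valued MLP Networks}

Voigtlaender \cite{voigtlaender} proved that, for $L\geq2$, a continuous $\psi:\CC\to\CC$ is universal at depth $L$ if and only if it is not a polynomial in $z$ and $\bar z$, not holomorphic, and not antiholomorphic. This is the case $\V=\CC$ of Theorem~\ref{thm:division}(b). His sufficient condition extends to a class of discontinuous functions. The theorem of Geuchen et al.\ \cite{geuchen} bounds the width and leaves the depth free, so it is complementary to the results given here.

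\subsection{Vector-valued MLP Networks}

Valle, Vital, and Vieira \cite{vvv} considered a non-degenerate algebra and a split activation function whose generator $\psi_{\R}$ is universal on the real line and tends to zero at $-\infty$ or $+\infty$. They proved universality with one hidden layer for scalar output weights, and also for vector-valued output weights when the algebra is hypercomplex. In the notation of Theorem~\ref{thm:split}, non-degeneracy means that $\dim S_k^1=n$ for all $k$. For continuous $\psi_{\R}$ and vector-valued output weights, Theorem~\ref{thm:split} replaces this sufficient condition by a necessary and sufficient one at each depth.

\end{document}
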